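\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Xmax}{\mathrm{X}_{\max}}
\newcommand{\Xrms}{\mathrm{X}_{\mathrm{rms}}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\av}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}

\title{Inductive Matrix Completion with Arbitrary Features\\ in Polynomial Time, at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

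\begin{document}
\maketitle

\begin{abstract}
Inductive matrix completion (IMC) estimates a matrix $X^*=AW^*B$ from $m$ noisy entries, where $W^*$ has rank $r$ and the known matrices $A$ and $B$ hold $d$ features in total. Efficient methods that exploit the low rank, and whose error vanishes with the noise, have relied on incoherence or on distributional assumptions. The penalized likelihood estimator of Soni, Chevalier and Jain allows arbitrary features, but no efficient way to compute it is known, and its error bound stops improving once the noise falls below the largest entry of $X^*$. We give a polynomial-time estimator that assumes nothing about the features, nor about the incoherence, conditioning or spikiness of $X^*$. Up to logarithmic factors, its mean squared error is $\sigma^2rd/m$ outside a fraction $r^2d/m$ of the entries, where $\sigma^2$ bounds the noise variance. The size of the matrix does not appear, and the signal-to-noise ratio enters only through its logarithm. In particular, for fixed rank, a number of noiseless entries nearly linear in $d$ suffices to compute almost all entries to any inverse-polynomial precision.
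\end{abstract}

\section{Introduction}
In many matrix completion tasks the rows and columns come with descriptions, such as user profiles and item attributes. Inductive matrix completion \cite{JD,XJZ} uses them through the model
\begin{equation}\label{eq:imc}
X^*=AW^*B\in\RR^{n_1\times n_2},\qquad \rank W^*\le r,
\end{equation}
where $A\in\RR^{n_1\times r_1}$ and $B\in\RR^{r_2\times n_2}$ are known. With $d=r_1+r_2$, the model has at most $rd$ free parameters. One can therefore hope to complete $X^*$ from so few entries that most rows and columns are never observed.

Soni, Chevalier and Jain \cite{SCJ} showed that this is statistically possible whatever the geometry of the features. For dense factors and Gaussian noise, their penalized maximum likelihood estimator has per-element squared error
\begin{equation}\label{eq:scj}
O\big((\sigma^2+\Xmax^2)\,rd/m\big)
\end{equation}
up to a logarithm, where $\Xmax$ bounds the entries of $X^*$. They point to two limitations. Their optimization problem is non-convex, and bilinearity keeps it so even without the sparsity penalty. Moreover, the term $\Xmax^2$ plays the part of an incoherence condition. Because of this term, \eqref{eq:scj} promises no more for noiseless data than for data whose noise is as large as the largest entry.

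We ask whether both limitations can be removed while the features remain arbitrary. Some entries have to be given up. Suppose the features single out a fraction $m^{-1/2}$ of the rows and of the columns. The block they form is missed by the sample with constant probability, and its contents are then unknowable. We show that once a small fraction of the entries is given up, no further assumption is needed.

\subsection{Related Works}
Exact recovery in the IMC model has been proved for nuclear norm minimization \cite{XJZ} and for non-convex methods \cite{JD,ZDG,ZN}. Error bounds that vanish with the noise appear in \cite{Ledent23,YM}. These results assume incoherent or randomly drawn features, and several also depend on the incoherence or the condition number of $X^*$. The generalization bounds of \cite{CHD,Ledent21} avoid incoherence and allow general sampling distributions. They decay as $m^{-1/2}$ and scale with a norm of the signal. Least squares over all $r_1\times r_2$ matrices needs no incoherence either, but it fits $r_1r_2$ parameters.

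The work closest to ours is that of Kelner, Li, Liu, Sidford and Tian \cite{KLLST}, on completion without features. They complete $99\%$ of the rows and columns of an arbitrary $n\times n$ matrix of rank $r$ from about $nr^{1+o(1)}$ entries. We borrow their plan of alternating spectral updates with the removal of rows and columns on which the residual is large. They recognize such a row from its observed entries. In IMC this is impossible, since a typical row has none.

Our proof uses three further ideas from earlier work: the dimension-halving recursion of Lai, Rao and Vempala \cite{LRV}, the outlier removal argument of Dunagan and Vempala \cite{DV}, and singular value projection \cite{JMD}.

\subsection{Specific Contributions}
Our main result is Theorem~\ref{thm:main}. To our knowledge, it is the first polynomial-time guarantee for arbitrary features whose error is proportional to the noise and whose sample size, at fixed rank, is nearly linear in $d$. The proof has two new parts.

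First, we learn from the sample a rule that discards rows according to their features. Applied repeatedly, it controls the residual on rows that were never observed, except on an unknown \emph{corner}, where a few rows meet a few columns. On the corner the residual may remain enormous.

Second, we show that the corner need never be found. A clipped gradient step aims at a matrix that is close to $X^*$ off the corner, and whose rank exceeds that of the current estimate by at most $2r$. The rank thus grows additively from round to round, so we can afford logarithmically many rounds.

\subsection{Preliminaries}
We write $\av_i$, $\av_j$ and $\av_{ij}$ for uniform averages over the rows, columns and entries of the matrix under consideration. The fraction of rows or columns lying in a set is denoted by $\mu(\cdot)$. For a set $E$ of entries, let $\|M\|_E^2=\av_{ij}[\one_E M_{ij}^2]$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

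To \emph{whiten} on a row set $I$ is to choose vectors $(u_i)_{i\in I}$ whose coordinates, as functions of $i$, form a basis of the column space of $A$ restricted to $I$, with $\av_i[\one_Iu_iu_i^\top]=\Id$. Whitening $B^\top$ on a column set $J$ gives vectors $(v_j)_{j\in J}$. Let $\cL(I,J)$ be the space of restrictions to $I\times J$ of the matrices $AWB$. Each member has the form $(u_i^\top Dv_j)$ for a unique $D$, with which we identify it. This identification preserves rank and turns $\|\cdot\|_{I\times J}$ into $\|D\|_F$. The orthogonal projection onto $\cL(I,J)$ is
\[
\Pi M=\av_{ij}\big[\one_{I\times J}M_{ij}\,u_iv_j^\top\big].
\]
It does not increase rank.

We use two inequalities of Tropp \cite{Tropp} for the average $\bar Q$ of $N$ independent copies of a random matrix $Q$ with $\|Q\|_{\op}\le b$ and at most $d$ rows and columns. If $Q\succeq0$ and $\E Q=\Id$, the matrix Chernoff bound gives
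\begin{equation}\label{eq:chernoff}
\Pr\{\lambda_{\min}(\bar Q)\le 1/2\}\le d\,e^{-N/(8b)}.
\end{equation}
If $\|\E QQ^\top\|_{\op}$ and $\|\E Q^\top Q\|_{\op}$ are at most $\nu$, integrating the matrix Bernstein bound gives
\begin{equation}\label{eq:bernstein}
\E\|\bar Q-\E Q\|_{\op}^2=O\Big(\frac{\nu\log(2d)}{N}+\frac{b^2\log^2(2d)}{N^2}\Big).
\end{equation}
Finally, let $\rank D\le R$, and let $D'$ be a best approximation of $D+E_1+E_2$ of rank at most $R$ in Frobenius norm. Comparing $D'$ with $D$ gives $\|D'-D\|_F^2\le2\langle D'-D,E_1+E_2\rangle$. Hence
\begin{equation}\label{eq:svp}
\|D'-D\|_F^2\le16R\|E_1\|_{\op}^2+8\|E_2\|_F^2 .
\end{equation}

\section{Problem Statement and Recovery Result}
Let $X^*$ satisfy \eqref{eq:imc} with $r\geq1$, for arbitrary $A$ and $B$. We observe $m$ independent samples $(i,j,Y)$, where $(i,j)$ is uniform on $[n_1]\times[n_2]$ and
\[
Y=X^*_{ij}+\xi,\qquad \E[\xi\mid i,j]=0,\qquad \E[\xi^2\mid i,j]\le\sigma^2 .
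\]
Locations are thus drawn with replacement, as in \cite{KLT}, whereas \cite{SCJ} uses Bernoulli sampling. The noise law is otherwise arbitrary and may vary between entries.

The estimator is given $A$, $B$, $r$, the bound $\sigma>0$, and a bound $\Xrms\ge\|X^*\|_F/\sqrt{n_1n_2}$. For noiseless data, $\sigma$ is the desired precision. With $L_0$ a sufficiently large absolute integer, put
\[
L=L_0+\big\lceil\log_2\big(md\,(1+\Xrms/\sigma)\big)\big\rceil .
\]
Running time counts real arithmetic operations and singular value decompositions. The following theorem is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
There is a randomized algorithm, running in time polynomial in $n_1,n_2,d,m$ and $L$, that returns a matrix $\hX$ and a set $\cU$ of flagged entries with the following properties. The flagged set always satisfies
\[
\frac{|\cU|}{n_1n_2}=O\Big(L^{22}\,\frac{r^2d}{m}\Big),
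\]
and for every $\tau>0$,
\[
\E\Bigg[\frac1{n_1n_2}\sum_{(i,j)\notin\cU}\min\big\{(\hX_{ij}-X^*_{ij})^2,\tau^2\big\}\Bigg]
=O\Big(L^{21}\,(\sigma^2+\tau^2)\,\frac{rd}{m}\Big).
\]
\end{theorem}

The second bound has the form \eqref{eq:scj}, with $\Xmax$ replaced by a level $\tau$ that we are free to choose. The choice $\tau=\sigma$ gives $\sigma^2rd/m$ up to logarithms, which is the minimax rate already for $A=B=\Id$ \cite{KLT}. The example in the introduction shows that some truncation of the loss is necessary. The estimate is assembled from at most $L^2$ rectangles. On each of them it has the form $AWB$ with $\rank W=O(Lr)$.

Three limits of the theorem should be noted. We do not know whether the factor $r^2$ in the flagged fraction can be reduced to $r$; without features, \cite{KLLST} has the better dependence on the rank. The constants and the powers of $L$ are large and have not been optimized. Lastly, we do not exploit sparsity of the factors. With a single column, the sparse model of \cite{SCJ} is sparse regression with an arbitrary design, where there is evidence that efficient methods cannot attain the $\ell_0$ rate \cite{ZWJ,KKMR}.

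The difficulty in Theorem~\ref{thm:main} lies in the regime $\sigma\ll\Xmax$. The bound \eqref{eq:scj} itself is attained by one spectral step, as we record next. This is a direct adaptation of the estimators of \cite{KLT,Minsker} to whitened features.

\begin{proposition}\label{prop:bounded}
If all entries of $X^*$ are bounded in magnitude by a known $\Xmax$, a polynomial-time estimator satisfies
\[
\frac{\E\|\hX-X^*\|_F^2}{n_1n_2}=O\Big((\sigma^2+\Xmax^2)\,\frac{rd\log(2d)}{m}\Big).
\]
\end{proposition}

\subsection{Implications for Gaussian Noise and Noiseless Data}
Let $p_x$ be the $N(x,\sigma^2)$ density, and let $\mathrm{A}(p,q)=\int\sqrt{pq}$ be the Hellinger affinity. We set $\hX=0$ on $\cU$.

\begin{corollary}\label{cor:gauss}
The estimate of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item[(i)] Under $N(0,\sigma^2)$ noise,
\[
\E\av_{ij}\big[1-\mathrm{A}(p_{\hX_{ij}},p_{X^*_{ij}})\big]=O(L^{22}r^2d/m).
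\]
Moreover, with probability at least $0.9$, some set $E$ containing all but a fraction $O(L^{22}r^2d/m)$ of the entries satisfies $\|\hX-X^*\|_E^2=O(L^{21}\sigma^2rd/m)$.
\item[(ii)] Suppose that the data are noiseless and $X^*$ has integer entries. Run the algorithm with $\sigma=1$ and round its output. The expected fraction of incorrect entries is $O(L^{22}r^2d/m)$.
\end{enumerate}
\end{corollary}

For the Hellinger loss in (i), the analysis of \cite{SCJ} gives $(1+\Xmax^2/\sigma^2)\,rd/m$ up to a logarithm. Here the signal-to-noise ratio is replaced by $r$ times a power of a logarithm, and the estimator is efficient.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
We first construct a routine that completes most rows and most columns. At the end we apply it to a sequence of submatrices.

\begin{proposition}\label{prop:core}
Let $L\ge L_0$ be an integer with $d<2^L$ and $\av_{ij}[(X^*_{ij})^2]\le4^L\sigma^2$. Given $M$ samples, where $L^{19}r^2d\le M\le2^L$, a polynomial-time algorithm returns sets $I,J$ and a matrix $\hX\in\cL(I,J)$. The sets always satisfy $\mu(I),\mu(J)\ge1-1/(2L)$, and for every $\tau>0$,
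\[
\E\av_{ij}\big[\one_{I\times J}\min\{(\hX_{ij}-X^*_{ij})^2,\tau^2\}\big]=O\big(L^{17}(\sigma^2+\tau^2)\,rd/M\big).
\]
\end{proposition}

Fix
\[
K=10^5,\qquad \epsilon=\frac1{36L^4},\qquad N=\Big\lfloor\frac{M}{40L^3}\Big\rfloor,
\]
and take $L_0\ge K$. A \emph{batch} consists of $N$ samples that have not been used before.

\paragraph{A filter on the features.}
The first lemma discards a few rows, so that a given nonnegative statistic is no longer concentrated along any direction of the feature space.

\begin{lemma}\label{lem:filter}
Let $(u_i)$ be whitened on $I$. Let $f\in[0,F]$ be a known function of a sample, with $\E f\le p$, and put $\psi_i=\E[f\mid i]$. Suppose that $N\ge32L(1+dF/p)$. From at most $L$ batches one can compute $I'\subseteq I$ such that, with probability at least $1-8^{-L}$,
\begin{equation}\label{eq:filter}
\av_i\big[\one_{I'}\psi_i\,u_iu_i^\top\big]\preceq(9Lp/\epsilon)\,\Id .
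\end{equation}
Whatever the samples are, $\mu(I\setminus I')\le L\epsilon$, and $\|u_i\|^2\le d/\epsilon$ on $I'$.
\end{lemma}

\begin{proof}
Start with $I'=I$ and with $V$ equal to the whole space containing the $u_i$. While $h=\dim V$ is positive, perform the following stage, in which $P$ is the orthogonal projection onto $V$.

Delete from $I'$ the rows with $\|Pu_i\|^2>h/\epsilon$. On a new batch, form the empirical mean $\widehat S$ of $\one_{I'}(i)f\,(Pu_i)(Pu_i)^\top$, as an operator on $V$. Replace $V$ by the span of the top $\lfloor h/2\rfloor$ eigenvectors of $\widehat S$. Call the span of the other eigenvectors the \emph{retired} space of this stage.

There are at most $L$ stages. By Markov's inequality, each deletes a fraction at most $\epsilon$ of the rows. The first stage enforces the bound on $\|u_i\|$.

Fix a stage and condition on the earlier ones. Put $S=\E\widehat S$ and $\theta=p/\epsilon$. By the scalar Chernoff bound, the empirical mean of $f$ is at most $2p$ except with probability $e^{-Np/(3F)}\le e^{-4L}$. In that case $\tr\widehat S\le2h\theta$, so $\widehat S\preceq4\theta\,\Id$ on the retired space.

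Now add $\theta\,\Id$ to each summand of $\widehat S$ and multiply on both sides by $(S+\theta\,\Id)^{-1/2}$. The resulting matrices have mean $\Id$ and norm at most $1+dF/p$. By \eqref{eq:chernoff}, $S\preceq2\widehat S+\theta\,\Id$ except with probability $de^{-4L}$. When neither exception occurs, $x^\top Sx\le9\theta\|x\|^2$ on the retired space. Later deletions preserve this bound.

The total failure probability is at most $L(d+1)e^{-4L}\le8^{-L}$. Every $x$ is an orthogonal sum of at most $L$ vectors $x_k$, one from each retired space. The inequality $(x^\top u_i)^2\le L\sum_k(x_k^\top u_i)^2$ then gives \eqref{eq:filter}.
\end{proof}

The second lemma is used only in the analysis. It says that after a few columns are removed, no row of a low-rank matrix is very spiky.

\begin{lemma}\label{lem:spread}
Let $\Delta\in\cL(I,J)$ have rank at most $R$, and let $\kappa,\delta>0$. There are a set $H\subseteq J$ and a positive semidefinite quadratic form $q_i$ in the features of row $i$ with the following properties. First,
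\[
\mu(J\setminus H)\le(R/\kappa)\log\big(1+\|\Delta\|_{I\times J}^2/\delta^2\big).
\]
Second, with $e_i=\av_j[\one_H\Delta_{ij}^2]$,
\[
q_i\ge e_i,\qquad \av_i[\one_I(q_i-e_i)]\le\delta^2,\qquad \Delta_{ij}^2\le\kappa q_i\quad(i\in I,\ j\in H).
\]
\end{lemma}

\begin{proof}
We may assume that $\rho=\rank\Delta\ge1$. Write $\Delta_{ij}=x_i^\top z_j$, where $x_i\in\RR^\rho$ is linear in the features of row $i$ and $\av_i[\one_Ix_ix_i^\top]=\Id$. Let
\[
\Gamma_H=(\delta^2/\rho)\,\Id+\av_j[\one_Hz_jz_j^\top].
\]
Starting from $H=J$, remove columns with $z_j^\top\Gamma_H^{-1}z_j>\kappa$ one at a time, until none remains.

By the matrix determinant lemma, each removal lowers $\log\det\Gamma_H$ by at least $\kappa\mu(\{j\})$. Since $\tr\Gamma_J=\delta^2+\|\Delta\|_{I\times J}^2$, the inequality of arithmetic and geometric means bounds the total decrease by $\rho\log(1+\|\Delta\|_{I\times J}^2/\delta^2)$. This proves the first claim.

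For the second, take $q_i=x_i^\top\Gamma_Hx_i=e_i+\delta^2\|x_i\|^2/\rho$. The bound on $\Delta_{ij}^2$ follows from the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{The algorithm.}
Start with all rows, all columns and $\hX=0$. For $t=0,\dots,2L-1$, perform one round at scale $s=s_t=2^{2L-t}\sigma$. The round uses the clipping level $c>0$ given by
\[
c^2=\frac{Ns^2}{64Ld},
\]
and $\clip$ denotes truncation to $[-c,c]$.

To \emph{filter the rows} is to apply Lemma~\ref{lem:filter} to the current row set, with $f=\clip(Y-\hX_{ij})^2$ on the current rectangle and $f=0$ elsewhere. Each application whitens afresh. Columns are filtered in the same way. A round maps $(I,J,\hX)$ to $(I^+,J^+,\hX^+)$ as follows.
\begin{enumerate}
\item Filter the rows $8L$ times, and then the columns $8L$ times. Call the result $I_0\times J_0$.
\item For $k=1,\dots,K$, filter the rows once and then the columns once, obtaining $I_k\times J_k$.
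\item Draw $k$ uniformly from $\{1,\dots,K\}$. Put $I^+=I_{k-1}$ and $J^+=J_{k-1}$, and whiten on these sets. On a new batch, compute the empirical mean $Z$ of
\[
\one_{I_k\times J_k}(i,j)\,\clip(Y-\hX_{ij})\,u_iv_j^\top .
\]
\item Let $\hX^+$ be a best approximation of $\hX+Z$ in $\cL(I^+,J^+)$ of rank at most $2r(t+1)$.
\end{enumerate}
A round runs at most $9L$ filters on each side. The whole algorithm therefore uses at most $2L(18L^2+1)\le40L^3$ batches. It deletes a fraction at most $18L^3\epsilon=1/(2L)$ of the rows, and likewise of the columns.

\paragraph{Analysis of one round.}
Define
\[
\lambda=\frac{27Ls^2}{\epsilon},\qquad \Lambda=7K\lambda,\qquad \kappa=\frac{c^2}{4\Lambda},\qquad R=4Lr,\qquad \beta=\frac{5LR}{\kappa}.
\]
Neither $\kappa$ nor $\beta$ depends on the round. We have $\Lambda=\Theta(L^5)s^2$ and $\beta=\Theta(L^8rd/N)$. Since $L^{19}r^2d\le M\le 2^L$ and $L_0$ is large,
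\begin{equation}\label{eq:params}
2^{-L}\sigma^2\le\beta\Lambda=O\Big(\frac{L^{16}rd}{M}\Big)s^2,\qquad
\beta^2c^2=O\Big(\frac{L^{18}r^2d}{M}\Big)s^2\le s^2 .
\end{equation}
A \emph{corner} is a rectangle containing a fraction at most $\beta$ of the rows and at most $\beta$ of the columns. Write $\Delta=X^*-\hX$ and $\Delta^+=X^*-\hX^+$. At the start of round $t$ we have $\rank\hX\le2rt$, so $\rank\Delta\le R$.

\begin{lemma}\label{lem:round}
Suppose that $\|\Delta\|_{I\times J}\le8^L\sigma$, and that $\|\Delta\|^2_{(I\times J)\setminus\cK}\le\omega\le s^2$ for some corner $\cK$. Then on an event $\mathcal F$ of probability at least $1-18L\,8^{-L}$ there are a corner $\cK^+$ and a number $\omega^+$ with
\[
\|\Delta^+\|^2_{(I^+\times J^+)\setminus\cK^+}\le\omega^+,\qquad
\|\Delta^+\|_{I^+\times J^+}\le\|\Delta\|_{I\times J}+\sqrt{\omega^+}.
\]
Moreover,
\[
\E[\one_{\mathcal F}\,\omega^+]\le\omega/8+\zeta s^2,
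\]
where $\zeta=CL^{16}rd/M$ for an absolute constant $C\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:params}, every filter in the round has $\E f\le\omega+\sigma^2+\beta^2c^2\le3s^2$. So Lemma~\ref{lem:filter} applies with $p=3s^2$ and $F=c^2$, and the right side of \eqref{eq:filter} is $\lambda\,\Id$. Let $\mathcal F$ be the event that \eqref{eq:filter} holds for all filters of the round. We condition on an outcome of the filters in $\mathcal F$, and put $\Omega=\omega+\beta\Lambda$.

\smallskip
\emph{Step 1: repeated filtering controls the heavy rows.}
Apply Lemma~\ref{lem:spread} to $\Delta$ on $I\times J$ with $\delta^2=\beta\Lambda$. By \eqref{eq:params}, $\|\Delta\|_{I\times J}^2\le2^{7L}\delta^2$. Hence $\mu(J\setminus H)\le5LR/\kappa=\beta$.

Call row $i$ \emph{heavy} if $q_i>\Lambda$, and \emph{light} otherwise. A light row has $e_i\le\Lambda$, and $|\Delta_{ij}|\le c/2$ for all $j\in H$. In a heavy row, for $j\in H$, the number $\Delta_{ij}^2\Lambda/q_i$ is at most both $\Delta_{ij}^2$ and $c^2$. Thus heavy rows satisfy
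\begin{equation}\label{eq:heavy}
e_i\le\chi_iq_i/\Lambda,\qquad\text{where}\quad\chi_i=\av_j\big[\one_J\min\{\Delta_{ij}^2,c^2\}\big].
\end{equation}

The filter sees $\chi_i$ despite the noise. Indeed, if $|\Delta_{ij}|\ge4\sigma$, then $|\xi|\le|\Delta_{ij}|/2$ with probability at least $3/4$. So in all cases
\[
\min\{\Delta_{ij}^2,c^2\}\le6\,\E[\clip(\Delta_{ij}+\xi)^2\mid i,j]+16\sigma^2 .
\]
This gives $\chi_i\le6\psi_i+16\sigma^2$ on the current rows during the first $8L$ filters.

Let $I=I^{(0)}\supseteq\dots\supseteq I^{(8L)}=I_0$ be the row sets that these filters produce. Since $q_i$ is a positive semidefinite form in the features, \eqref{eq:filter} yields
\[
\av_i[\one_{I^{(l)}}\chi_iq_i]\le(6\lambda+16\sigma^2)\av_i[\one_{I^{(l-1)}}q_i]\le(\Lambda/K)\av_i[\one_{I^{(l-1)}}q_i].
\]
Put $\mathcal E_l=\av_i[\one_{I^{(l)}}e_i]$. By \eqref{eq:heavy} and Lemma~\ref{lem:spread}, heavy rows contribute at most $(\mathcal E_{l-1}+\delta^2)/K$ to $\mathcal E_l$. Light rows that meet $\cK$ contribute at most $\beta\Lambda$, and the other light rows at most $\omega$. Therefore
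\[
\mathcal E_l\le\Omega+(\mathcal E_{l-1}+\Omega)/K .
\]
As $\mathcal E_0\le2^{7L}\Omega$, it follows that $\mathcal E_l\le3\Omega+2^{-l}\mathcal E_0\le4\Omega$ for $l\ge7L$. So $\|\Delta\|^2_{I_0\times H}\le4\Omega$, and heavy rows account for at most $5\Omega/K$ of this.

\smallskip
\emph{Step 2: the new corner.}
Apply Step 1 to the transpose of the restriction of $\Delta$ to $I_0\times J$, using the first $8L$ column filters. This gives $G\subseteq I_0$ with $\mu(I_0\setminus G)\le\beta$, together with the corresponding bounds on $G\times J_0$. Define
\[
\cK^+=(I_0\setminus G)\times(J_0\setminus H),\qquad \cO=(I_0\times J_0)\setminus\cK^+ .
\]
Then $\cO\subseteq(I_0\times H)\cup(G\times J_0)$. The bounds on heavy and light rows and columns give
\begin{gather}
\|\Delta\|_{\cO}^2\le8\Omega,\qquad \|\Delta\|^2_{\cO\cap\{|\Delta|>c/2\}}\le10\Omega/K,\label{eq:off}\\
\max\big\{\|\Delta\|^2_{(I_0\setminus G)\times H},\ \|\Delta\|^2_{G\times(J_0\setminus H)}\big\}\le\beta\Lambda+5\Omega/K.\label{eq:cross}
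\end{gather}

\smallskip
\emph{Step 3: a low-rank target.}
From now on all matrices are restricted to $I^+\times J^+$, and $\Pi$ is the projection onto $\cL(I^+,J^+)$. Let
\[
\Delta^{\circ}=\Pi(\one_{\cK^+}\Delta),\qquad T=X^*-\Delta^{\circ}=\hX+\Pi(\one_{\cO}\Delta).
\]
Because $\cK^+$ is a rectangle, $\rank\Delta^\circ\le\rank\Delta\le r+2rt$. Hence $\rank T\le2r(t+1)\le R$.

Although $\Delta^\circ$ may be very large, it is small off the corner. To see this, let $D$ be the coefficient matrix of $\Delta$, and put
\[
S_1=\av_i[\one_{I^+\setminus G}\,u_iu_i^\top],\qquad S_2=\av_j[\one_{J^+\setminus H}\,v_jv_j^\top].
\]
Then $0\preceq S_1,S_2\preceq\Id$, and $\Delta^\circ$ has coefficient matrix $S_1DS_2$. Consequently,
\begin{align*}
\|\Delta^\circ\|^2_{I^+\times(J^+\cap H)}&=\tr\big(S_1^2\,D\,S_2^2(\Id-S_2)D^\top\big)\\
&\le\tr\big(S_1D(\Id-S_2)D^\top\big)=\|\Delta\|^2_{(I^+\setminus G)\times(J^+\cap H)}.
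\end{align*}
Adding the transposed inequality and using \eqref{eq:cross}, we obtain
\begin{equation}\label{eq:leak}
\|\Delta^\circ\|^2_{(I^+\times J^+)\setminus\cK^+}\le2\beta\Lambda+10\Omega/K .
\end{equation}

\smallskip
\emph{Step 4: the bias of $Z$.}
Let $g_{ij}=\E[\clip(\Delta_{ij}+\xi)\mid i,j]$ and $\mathcal R=I_k\times J_k$. Given $k$, we have $\E Z=\Pi(\one_{\mathcal R}\,g)$. Therefore
\[
\hX+Z=T+(Z-\E Z)+B_1+B_2-B_3,
\]
where
\[
B_1=\Pi(\one_{\mathcal R\cap\cK^+}\,g),\qquad B_2=\Pi\big(\one_{\mathcal R\cap\cO}\,(g-\Delta)\big),\qquad B_3=\Pi(\one_{\cO\setminus\mathcal R}\,\Delta).
\]

To bound $B_1$, let $\psi$ belong to the filter that produced $I_k$ from $I^+$. By Jensen's inequality, $\av_j[\one_{J^+}g_{ij}^2]\le\psi_i$. For any $D'$ with $\|D'\|_F=1$, apply the Cauchy--Schwarz inequality first in $j$ and then in $i$:
\[
\langle B_1,D'\rangle\le\av_i\big[\one_{I_k\setminus G}\sqrt{\psi_i}\,\|D'^\top u_i\|\big]
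\le\Big(\beta\av_i\big[\one_{I_k}\psi_i\|D'^\top u_i\|^2\big]\Big)^{1/2}\le\sqrt{\beta\lambda}.
\]
The last inequality is \eqref{eq:filter}. Thus $\|B_1\|_F^2\le\beta\Lambda$.

For $B_2$, note that $|g_{ij}-\Delta_{ij}|\le3|\Delta_{ij}|$ when $|\Delta_{ij}|>c/2$. Otherwise
\[
|g_{ij}-\Delta_{ij}|\le\E\big[|\xi|\one_{\{|\xi|>c/2\}}\mid i,j\big]\le2\sigma^2/c .
\]
Since $4\sigma^4/c^2=\sigma^4/(\kappa\Lambda)\le\beta\Lambda$, \eqref{eq:off} gives $\|B_2\|_F^2\le90\Omega/K+\beta\Lambda$.

For $B_3$, we use the random choice of $k$. The $K$ sets $(I_{k-1}\times J_{k-1})\setminus(I_k\times J_k)$ are disjoint, and $\cO$ does not depend on $k$. So \eqref{eq:off} gives $\E\|B_3\|_F^2\le8\Omega/K$. Altogether,
\begin{equation}\label{eq:bias}
\E\|B_1+B_2-B_3\|_F^2\le294\,\Omega/K+6\beta\Lambda .
\end{equation}

\smallskip
\emph{Step 5: the fluctuation of $Z$.}
On $\mathcal R$ we have $\|u_i\|^2,\|v_j\|^2\le d/\epsilon$. Combine this with \eqref{eq:filter} for the two filters that produced $I_k$ and $J_k$. It follows that \eqref{eq:bernstein} applies to $Z$ with $b=cd/\epsilon$ and $\nu=\lambda d/\epsilon$. Hence, given $k$,
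\begin{equation}\label{eq:noise}
\E\|Z-\E Z\|_{\op}^2=O(L^{10}d\,s^2/N).
\end{equation}

\smallskip
\emph{Step 6: conclusion.}
We have $\Delta^+=\Delta^\circ+(T-\hX^+)$ and $\|\Delta^\circ\|_{I^+\times J^+}\le\|\Delta\|_{I\times J}$. So the two norm bounds in the lemma hold with
\[
\omega^+=2\|\Delta^\circ\|^2_{(I^+\times J^+)\setminus\cK^+}+2\|T-\hX^+\|^2_{I^+\times J^+}.
\]
Since $T$ obeys the rank constraint imposed on $\hX^+$, we may apply \eqref{eq:svp}. With \eqref{eq:leak}, \eqref{eq:bias} and \eqref{eq:noise}, this gives
\[
\E\,\omega^+\le4724\,\Omega/K+100\beta\Lambda+O(L^{11}rd\,s^2/N)\le\omega/8+\zeta s^2 .
\]
The last inequality uses $K=10^5$ and \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Initially take the empty corner and $\omega_0=4^L\sigma^2$. Let $\mathcal G_t$ be the event that every round $t'<t$ had $\omega_{t'}\le s_{t'}^2$ and that its event $\mathcal F$ occurred. On $\mathcal G_t$, let $\omega_t$ be the number supplied by Lemma~\ref{lem:round}. If also $\omega_t\le s_t^2$, the residual at the start of round $t$ has norm at most $\sum_{t'\le t}s_{t'}\le8^L\sigma$. The lemma then applies again.

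Put $x_t=\E[\one_{\mathcal G_t}\omega_t]/s_t^2$. Then $x_0=4^{-L}\le\zeta$. Since $s_{t+1}=s_t/2$, Lemma~\ref{lem:round} gives $x_{t+1}\le x_t/2+4\zeta$. Hence $x_t\le8\zeta$ for all $t\le2L$. By Markov's inequality and a union bound,
\[
\Pr(\mathcal G_{2L}^c)\le2L\big(8\zeta+18L\,8^{-L}\big)=O(L\zeta).
\]
The truncated loss never exceeds $\tau^2$. On $\mathcal G_{2L}$ it is at most $\omega_{2L}+\beta^2\tau^2$. As $s_{2L}=\sigma$ and $\beta^2\le\beta=O(\zeta)$, its expectation is at most $8\zeta\sigma^2+O(L\zeta)\tau^2$.
\end{proof}

\paragraph{Covering the matrix.}
We now prove Theorem~\ref{thm:main}. If $m<L^2$, flag every entry. Otherwise split the samples into $L^2$ blocks of size $m'=\lfloor m/L^2\rfloor$, and put $w_0=2L^{19}r^2d/m'$. Note that $w_0>1/m>2^{-L}$. The \emph{mass} of a rectangle is the fraction of all $n_1n_2$ entries that it contains.

A \emph{call} on a rectangle of mass $w\ge w_0$ takes an unused block. It applies Proposition~\ref{prop:core} to that submatrix, using the first $M=\lfloor wm'/2\rfloor$ samples of the block that fall in it. The hypotheses hold, because the mean square of $X^*$ on the rectangle is at most $\Xrms^2/w\le4^L\sigma^2$.

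If too few samples fall in the rectangle, the call returns the whole rectangle and the zero estimate. This has probability at most $e^{-wm'/8}\le8/(wm')$. So, given the past, the expected truncated loss on the returned rectangle, normalized by $n_1n_2$, is
\begin{equation}\label{eq:call}
w\cdot O\Big(\frac{L^{17}(\sigma^2+\tau^2)rd}{wm'}\Big)=O\Big(\frac{L^{19}(\sigma^2+\tau^2)rd}{m}\Big).
\end{equation}

Initially all rows are \emph{unfinished}. Perform the following pass $L$ times.
\begin{enumerate}
\item Let $I$ be the set of unfinished rows and $J$ the set of all columns.
\item While $I\times J$ has mass at least $w_0$, make a call on it, obtaining sets $I',J'$ and an estimate. Then replace $I$ by $I'$ and $J$ by $J\setminus J'$.
\item On the rows of the final $I$, use the estimate of each call for the columns that it returned. Flag the remaining rectangle $I\times J$, and declare the rows of $I$ finished.
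\end{enumerate}
After the last pass, flag all unfinished rows.

Each call at least halves $J$, so a pass makes at most $L$ calls. A pass therefore finishes a fraction at least $(1-1/(2L))^L\ge1/2$ of the unfinished rows. The flagged mass is thus at most $Lw_0+2^{-L}=O(L^{22}r^2d/m)$. Summing \eqref{eq:call} over at most $L^2$ calls gives the error bound. The algorithm performs polynomially many matrix products and singular value decompositions, which gives the running time. \qed

\subsection{Proof of Proposition \ref{prop:bounded}}
Whiten on all rows and columns. Put $s^2=\sigma^2+\Xmax^2$, $\ell=\log(2d)$ and $b^2=s^2md/\ell$. Discard a sample if $|Y|\|u_i\|\|v_j\|>b$. Let $Z$ be the average of $Yu_iv_j^\top$ over the $m$ samples, with discarded samples counted as zero. Return a best approximation of $Z$ of rank at most $r$.

We have $\E[Y^2\mid i,j]\le s^2$, and $i$ and $j$ are independent. So \eqref{eq:bernstein} applies with $\nu=s^2d$, and it gives $\E\|Z-\E Z\|_{\op}^2=O(s^2d\ell/m)$.

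By Markov's inequality, a sample is discarded with probability at most $s^2d^2/b^2=d\ell/m$. The bias $X^*-\E Z$ is the projection of the matrix with entries $\E[Y\one_{\rm discarded}\mid i,j]$. By the Cauchy--Schwarz inequality, its squared norm is at most $s^2d\ell/m$. The claim now follows from \eqref{eq:svp}. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}
For Gaussian densities,
\[
1-\mathrm{A}(p_x,p_y)=1-e^{-(x-y)^2/(8\sigma^2)}\le\min\{(x-y)^2/\sigma^2,1\}.
\]
The first claim in (i) follows from Theorem~\ref{thm:main} with $\tau=\sigma$, counting a loss of at most one on each flagged entry.

For the second claim, let $E$ consist of the unflagged entries with $|\hX_{ij}-X^*_{ij}|\le\sigma$. By Markov's inequality, the truncated loss at $\tau=\sigma$ is $O(L^{21}\sigma^2rd/m)$ with probability at least $0.9$. This loss bounds $\|\hX-X^*\|_E^2$. It also bounds $\sigma^2$ times the fraction of entries that are unflagged and outside $E$.

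For (ii), rounding can fail at an entry only if its error is at least $1/2$. Apply Theorem~\ref{thm:main} with $\tau=1/2$. \qed

\end{document}
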